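# Lusin's theorem and approximation by fuzzy neural networks: the exact condition for fuzzy measures continuous from below

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every fuzzy measure which is continuous from below and strongly order continuous is absolutely continuous with respect to a finite, sub-additive, continuous fuzzy measure. The measurable space is arbitrary, and no form of additivity or null-additivity is assumed. For a fuzzy measure continuous from below on a Borel subset of $\mathbb R^n$, it follows that strong order continuity is equivalent to Egoroff's theorem, to Lusin's theorem for almost everywhere finite functions, and to the approximation of all almost everywhere defined fuzzy-valued measurable functions by four-layer regular fuzzy neural networks in the Sugeno integral norm. Examples show that approximation can fail if continuity from below is omitted, or if strong order continuity is weakened to order continuity.

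*Keywords:* Fuzzy measure; Maharam submeasure; Lusin's theorem; Egoroff's theorem; Regular fuzzy neural network

## 1 Introduction

What a neural network can approximate depends on how its error is measured. Buckley and Hayashi [3] raised the approximation problem for regular fuzzy neural networks (RFNNs), and Liu [14] obtained uniform approximation of continuous fuzzy-valued functions by four-layer networks. Li, Li and Yasuda [11] passed to measurable functions and the Sugeno integral norm by means of Lusin's theorem, assuming that the fuzzy measure is finite, sub-additive and continuous. Sub-additivity excludes the positive interaction between sets that fuzzy measures are often meant to describe. It is therefore natural to ask for which fuzzy measures the theorem, and its method of proof, are valid.

Lusin's theorem was proved by Li and Yasuda [13] for finite, continuous, weakly null-additive fuzzy measures; see [4] for an application to networks. Li and Mesiar [12] derived it from Egoroff's theorem together with the pseudometric generating property. Egoroff's theorem itself holds for finite continuous fuzzy measures [9], and in general is equivalent to a condition on double sequences of sets [10, 16]. Strong order continuity is necessary for it. It is known to be sufficient together with property (S) [16], or together with continuity from below and uniform autocontinuity [7]. The recent preprints [17, 21] study approximation by continuous functions and necessary conditions for Lusin's theorem.

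In this paper we answer the question for all fuzzy measures that are continuous from below. The central result is a control theorem (Theorem 3.1): if such a fuzzy measure is strongly order continuous, then it is absolutely continuous with respect to a fuzzy measure of exactly the kind considered in [11]. We deduce the following, again under continuity from below.

- On a Borel subset of a Polish space, Lusin's theorem with compact sets holds for everywhere defined functions if and only if such a sub-additive control exists (Theorem 3.2).
- On a Borel subset of $\mathbb R^n$, the almost everywhere forms of Egoroff's theorem, Lusin's theorem and the approximation theorem for RFNNs are each equivalent to strong order continuity (Theorem 4.1). For Egoroff's theorem this is true on every measurable space.

The closest predecessors of the control theorem belong to the theory of Boolean algebras. Maharam [15], Balcar, Główczyński and Jech [1], Balcar, Jech and Pazák [2] and Todorcevic [20] gave criteria for an algebra to carry a strictly positive continuous submeasure. Plebanek [18] and [1] also treated sequentially continuous functions on power sets. In our setting the null sets need not be closed under unions, so there is no quotient algebra to which those criteria apply, and the set function is only semicontinuous. We use the sequential topology of these papers. The selection in Proposition 3.2 is modelled on [1, Lemma 4.11], which assumes that the topology is Fréchet and has a different conclusion. The new steps are Proposition 3.2 and the proof of Theorem 3.1. The metrization in Proposition 3.3 and the change of topology in Theorem 3.2 are standard devices.

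## 2 Preliminaries

Let $(X,\Sigma)$ be a measurable space. A ***fuzzy measure*** is a monotone function $\mu:\Sigma\to[0,\infty]$ with $\mu(\emptyset)=0$. A set $N\in\Sigma$ is ***null*** if $\mu(N)=0$, and "a.e." means outside a null set. We call $\mu$

- ***continuous from below*** if $A_k\uparrow A$ implies $\mu(A_k)\to\mu(A)$;
- ***continuous from above*** if $A_k\downarrow A$ implies $\mu(A_k)\to\mu(A)$;
- ***continuous*** if it has both properties;
- ***order continuous*** if $A_k\downarrow\emptyset$ implies $\mu(A_k)\to0$;
- ***strongly order continuous*** if $A_k\downarrow N$ with $N$ null implies $\mu(A_k)\to0$;
- ***null-additive*** if $\mu(A\cup N)=\mu(A)$ whenever $N$ is null.

A ***Maharam submeasure*** is a finite, order continuous fuzzy measure $\nu$ which is sub-additive, that is, $\nu(A\cup B)\le\nu(A)+\nu(B)$. Since $|\nu(A)-\nu(B)|\le\nu(A\triangle B)$, it is continuous, and hence countably sub-additive. Thus the Maharam submeasures are the fuzzy measures of [11]. If $\nu_i\le1$ are Maharam submeasures, so is $\sum_{i\ge1}2^{-i}\nu_i$; we call it their ***weighted sum***.

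We say that $\nu$ ***controls*** $\mu$ if for every $\epsilon>0$ there is $\delta>0$ such that $\nu(A)<\delta$ implies $\mu(A)<\epsilon$.

We shall use the form of the Egoroff condition [10, 16] that has no exceptional set:

$(E_0)$ If $B_{m,k}\downarrow\emptyset$ as $k\to\infty$ for each $m\in\mathbb N$, then for every $\epsilon>0$ there are $k_1,k_2,\dots$ with $\mu(\bigcup_m B_{m,k_m})<\epsilon$.

The ***Sugeno integral*** of a measurable function $f:X\to[0,\infty]$ is

$$(S)\int_X f\,d\mu=\bigvee_{0\le\alpha<\infty}\big[\alpha\wedge\mu(\{f\ge\alpha\})\big].$$

Separating the cases $\alpha<\epsilon$ and $\alpha\ge\epsilon$ gives

$$\mu(\{f\ge\epsilon\})\le\epsilon\quad\Longrightarrow\quad (S)\int_X f\,d\mu\le\epsilon. \tag{2.1}$$

We need two classical results.

**Theorem 2.1** ([8, 7.9, §13.A and 15.1]) *Let $T$ be a Borel subset of a Polish space and $f$ a Borel map from $T$ to a separable metric space. There are a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\varphi:Z\to T$ such that $f\circ\varphi$ is continuous and $\varphi^{-1}$ is Borel.*

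Indeed, $T$ has a finer Polish topology making $f$ continuous, every Polish space is a continuous bijective image of such a $Z$, and the inverse is Borel by the Lusin–Souslin theorem.

**Theorem 2.2** (Hornik [6]) *If $\sigma:\mathbb R\to\mathbb R$ is bounded, continuous and nonconstant, then the functions $\sum_{j=1}^p v_j\sigma(\langle u_j,x\rangle+\theta_j)$ are dense in $C(K)$ for every compact $K\subset\mathbb R^n$.*

## 3 Sub-additive control and Lusin's theorem

In this section we construct Maharam submeasures from a topology on $\Sigma$.

Write $A_k\to A$ if $\chi_{A_k}\to\chi_A$ pointwise. A family $\mathcal C\subset\Sigma$ is ***closed*** if it contains the limit of each convergent sequence of its members. This defines the ***sequential topology*** on $\Sigma$. A family $\mathcal U$ is open if and only if $A_k\to A\in\mathcal U$ implies $A_k\in\mathcal U$ for all large $k$. A neighbourhood of $\emptyset$ is a family whose interior contains $\emptyset$. A family is ***hereditary*** if it contains all measurable subsets of its members.

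**Proposition 3.1**

(1) *For fixed $E\in\Sigma$, the maps $A\mapsto A\cup E$, $A\mapsto A\cap E$ and $A\mapsto E\setminus A$ are continuous.*

(2) *The interior and the closure of a hereditary family are hereditary.*

(3) *If $A\in\operatorname{cl}\mathcal W$, then $A\in\operatorname{cl}\mathcal E$ for some countable $\mathcal E\subset\mathcal W$.*

(4) *If $\mu$ is continuous from below, then $\{A:\mu(A)\le\epsilon\}$ is closed and hereditary.*

**Proof.** (1) These maps preserve limits of sequences, so preimages of closed families are closed.

(2) Let $\mathcal C$ be hereditary and $A\subset B$. If $B\in\operatorname{int}\mathcal C$, then $\{E:E\cup B\in\operatorname{int}\mathcal C\}$ is open, contains $A$, and is contained in $\mathcal C$. If $B\in\operatorname{cl}\mathcal C$, then $A=A\cap B\in\operatorname{cl}\mathcal C$, because $E\mapsto A\cap E$ is continuous and maps $\mathcal C$ into itself.

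(3) The union of the closures of the countable subfamilies of $\mathcal W$ contains $\mathcal W$ and is closed under limits of sequences.

(4) If $A_k\to A$, then $\bigcap_{j\ge k}A_j\uparrow A$, so $\mu(A)\le\liminf_k\mu(A_k)$. □

Union need not be jointly continuous in this topology [1, Lemma 5.3]. The next proposition shows that closed hereditary neighbourhoods nevertheless behave as if it were.

**Proposition 3.2** *Let $\mathcal C$ be a closed hereditary neighbourhood of $\emptyset$. There is a closed hereditary neighbourhood $\mathcal C'$ of $\emptyset$ such that $P\cup Q\in\mathcal C$ for all $P,Q\in\mathcal C'$.*

**Proof.** It suffices to find an open hereditary family $\mathcal V\ni\emptyset$ with $P\cup Q\in\mathcal C$ for all $P,Q\in\mathcal V$. Since $\mathcal C$ is closed, continuity of union in $P$ and then in $Q$ shows that $\mathcal C'=\operatorname{cl}\mathcal V$ will do. Suppose that no such $\mathcal V$ exists.

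We choose sets $P_m,Q_m$ inductively so that, with $A_m=P_m\cup Q_m$,

$$A_k\setminus(R_{k+1}\cup\dots\cup R_m)\notin\mathcal C \tag{3.1}$$

for all $1\le k\le m$ and all choices $R_j\in\{P_j,Q_j\}$. For $k=m$ this means $A_m\notin\mathcal C$.

Suppose that $m\ge0$ pairs have been chosen. Let $D_1,\dots,D_r$ be the finitely many sets on the left of (3.1) for this $m$, and put

$$\mathcal V=\{B\in\Sigma: D_i\setminus B\notin\mathcal C\ \text{ for } i=1,\dots,r\}.$$

(For $m=0$ this is $\Sigma$.) The family $\mathcal V$ is open and hereditary, and contains $\emptyset$. By our supposition there are $P_{m+1},Q_{m+1}\in\mathcal V$ whose union is not in $\mathcal C$. Then (3.1) holds for $m+1$.

Put $\mathcal U=\operatorname{int}\mathcal C$. Its complement is closed and contains all the sets in (3.1). Fix $k\le l$, take $R_j=P_j$ for $j\le l$ and $R_j=Q_j$ for $j>l$, and let $m\to\infty$. We obtain

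$$A_k\setminus\Big(\bigcup_{k<j\le l}P_j\ \cup\ \bigcup_{j>l}Q_j\Big)\notin\mathcal U .$$

As $l\to\infty$, the first union increases and the second decreases. These sets therefore converge, and

$$A_k\setminus\Big(\bigcup_{j>k}P_j\ \cup\ \limsup_j Q_j\Big)\notin\mathcal U .$$

The set in parentheses contains

$$L=\limsup_j A_j=\limsup_j P_j\ \cup\ \limsup_j Q_j .$$

Since $\mathcal U$ is hereditary, $A_k\setminus L\notin\mathcal U$ for every $k$. But each point belongs to only finitely many of the sets $A_k\setminus L$. Hence $A_k\setminus L\to\emptyset\in\mathcal U$, which contradicts the openness of $\mathcal U$. □

**Proposition 3.3** *For every closed hereditary neighbourhood $\mathcal C$ of $\emptyset$ there is a Maharam submeasure $\nu\le1$ such that $\nu(A)<1$ implies $A\in\mathcal C$.*

**Proof.** Starting with $\mathcal C_0=\mathcal C$, use Proposition 3.2 to choose closed hereditary neighbourhoods $\mathcal C_k$ of $\emptyset$ such that the union of any two members of $\mathcal C_{k+1}$ belongs to $\mathcal C_k$. In particular $\mathcal C_{k+1}\subset\mathcal C_k$. Define

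$$\nu(A)=1\wedge\inf\Big\{\sum_{i=1}^r2^{-k_i}:\ A\subset\bigcup_{i=1}^rA_i,\ \ A_i\in\mathcal C_{k_i}\Big\},$$

where the covers are finite and $\inf\emptyset=\infty$. Then $\nu$ is monotone and sub-additive, and $\nu\le2^{-k}$ on $\mathcal C_k$. Each $\mathcal C_k$ is a neighbourhood of $\emptyset$, so $\nu(\emptyset)=0$ and $\nu$ is order continuous.

Let $\nu(A)<1$, and take a cover whose sum is less than $1$. Two members with the same index $k$ may be replaced by their union, with index $k-1$, without changing the sum. After finitely many replacements we may assume $1\le k_1<\dots<k_r$. Downward induction on $i$ gives $A_i\cup\dots\cup A_r\in\mathcal C_{k_i-1}$. Hence $A\in\mathcal C_{k_1-1}\subset\mathcal C$. □

Order continuity only says that no *sequence* of sets of measure greater than $\epsilon$ converges to $\emptyset$. The closure of the family of these sets may still contain $\emptyset$, so Proposition 3.3 cannot be applied directly to $\{A:\mu(A)\le\epsilon\}$. We apply it instead on countably many subsets of $X$.

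**Theorem 3.1 (Control theorem)** *Let $\mu$ be a fuzzy measure, continuous from below, on an arbitrary measurable space.*

(1) *If $\mu$ is order continuous, there is a Maharam submeasure $\nu$ such that $\nu(A)=0$ implies $\mu(A)=0$.*

(2) *If $\mu$ is strongly order continuous, it is controlled by a Maharam submeasure.*

(3) *$\mu$ is controlled by a Maharam submeasure if and only if it satisfies $(E_0)$.*

**Proof.** For fixed $\epsilon>0$ put $\mathcal W=\{A:\mu(A)>\epsilon\}$. This family is open and contains all measurable supersets of its members.

(1) It suffices to find a Maharam submeasure $\nu\le1$ which is positive on $\mathcal W$, and then to take a weighted sum over $\epsilon=1,\frac12,\frac13,\dots$. Note that $\mathcal W$ contains no infinite disjoint sequence $(E_k)$, since for such a sequence $\bigcup_{j\ge k}E_j\downarrow\emptyset$.

For $D\in\Sigma$, the family

$$\mathcal C_D=\{A:A\cap D\notin\mathcal W\}$$

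is closed and hereditary. Call $D$ *good* if $\mathcal C_D$ is a neighbourhood of $\emptyset$. For good $D$, Proposition 3.3 gives a Maharam submeasure $\nu_D\le1$ such that

$$\nu_D(A)=0\quad\Longrightarrow\quad A\cap D\notin\mathcal W. \tag{3.2}$$

If $D$ is not good, then $\emptyset\in\operatorname{cl}\{A:A\cap D\in\mathcal W\}$. Applying the continuous map $A\mapsto A\cap D$ and then Proposition 3.1(3), we obtain a countable family

$$\mathcal E_D\subset\{E\in\mathcal W:E\subset D\}\qquad\text{with}\qquad\emptyset\in\operatorname{cl}\mathcal E_D. \tag{3.3}$$

Let $\mathcal D$ be the smallest family which contains $X$ and which contains $D\setminus E$ whenever $D\in\mathcal D$ is not good and $E\in\mathcal E_D$. It is countable. Let $\nu$ be the weighted sum of the $\nu_D$ over the good members of $\mathcal D$, an empty sum being $0$.

Suppose that $A\in\mathcal W$ and $\nu(A)=0$. We construct $D_k\in\mathcal D$ with $A\cap D_k\in\mathcal W$, starting from $D_0=X$. Given $D_k$, it is not good, by (3.2). The family

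$$\{E:(A\cap D_k)\setminus E\in\mathcal W\}$$

is open and contains $\emptyset$. By (3.3) it contains some $E_k\in\mathcal E_{D_k}$. Then $D_{k+1}=D_k\setminus E_k$ belongs to $\mathcal D$, and $A\cap D_{k+1}\in\mathcal W$.

The sets $E_k$ are pairwise disjoint members of $\mathcal W$. This contradiction proves (1).

(2) Take $\nu$ from (1). If it does not control $\mu$, there are $\eta>0$ and sets $A_k$ with $\nu(A_k)<2^{-k}$ and $\mu(A_k)\ge\eta$. The sets $B_k=\bigcup_{j\ge k}A_j$ decrease to a set $N$, and $\nu(B_k)\le2^{1-k}$. So $\nu(N)=0$, whence $\mu(N)=0$. As $\mu(B_k)\ge\eta$ for all $k$, this contradicts strong order continuity.

(3) If $\nu$ controls $\mu$, take $\delta$ corresponding to $\epsilon$ and choose $k_m$ with $\nu(B_{m,k_m})<2^{-m-1}\delta$. Countable sub-additivity gives $(E_0)$.

Conversely, assume $(E_0)$. Let $\mathcal G$ consist of the sets $A$ for which there is a double sequence with $B_{m,k}\downarrow\emptyset$ for each $m$ and

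$$A\cup\bigcup_mB_{m,k_m}\in\mathcal W\qquad\text{for every choice of }(k_m).$$

Clearly $\mathcal W\subset\mathcal G$, and $(E_0)$ gives $\emptyset\notin\mathcal G$.

The family $\mathcal G$ is closed. Indeed, let $A_j\to A$ with $A_j\in\mathcal G$. Collect the rows of the double sequences belonging to all the $A_j$, and add the row $\bigcup_{j\ge k}(A_j\setminus A)$, which decreases to $\emptyset$. Choose one term from each row. The union of $A$ with the term from the added row contains some $A_j$, so the whole union is in $\mathcal W$. Thus $A\in\mathcal G$.

It follows that $\{A:\mu(A)\le\epsilon\}$ is a closed hereditary neighbourhood of $\emptyset$. Apply Proposition 3.3 for $\epsilon=1,\frac12,\frac13,\dots$. The weighted sum of the resulting submeasures controls $\mu$. □

**Remark 3.1** The control cannot in general be taken additive. Talagrand [19, Theorem 1.2] constructed a nontrivial $\sigma$-complete Boolean algebra with a strictly positive continuous submeasure and no nonzero countably additive measure. By the Loomis–Sikorski theorem it is the quotient of some $\Sigma$ by the null sets of a Maharam submeasure $\mu$. Suppose that a finite measure $\lambda$ controls $\mu$, and choose a $\mu$-null set $N$ of maximal $\lambda$-measure. Then $A\mapsto\lambda(A\setminus N)$ induces a nonzero measure on the quotient, which is impossible.

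For continuous fuzzy measures, the control extends from $\emptyset$ to every set.

**Corollary 3.1** *A finite fuzzy measure $\mu$ on a countably generated $\sigma$-algebra is continuous if and only if there is a Maharam submeasure $\nu$ such that $\nu(A_k\triangle A)\to0$ implies $\mu(A_k)\to\mu(A)$.*

**Proof.** Sufficiency is clear. Let $\mu$ be continuous and let $\mathcal A$ be a countable generating algebra. For each $E\in\mathcal A$ apply Theorem 3.1(1) to $A\mapsto\mu(E\cup A)-\mu(E)$, and let $\nu$ be the weighted sum of the submeasures obtained. If $\nu(N)=0$, then $\{E:\mu(E\cup N)=\mu(E)\}$ is a monotone class containing $\mathcal A$, so it equals $\Sigma$.

Let $\nu(A_k\triangle A)\to0$. Every subsequence has a further subsequence along which these numbers are summable. Along it, $N=\limsup_k(A_k\triangle A)$ is $\nu$-null and $A_k\cup N\to A\cup N$. Continuity gives $\mu(A_k)=\mu(A_k\cup N)\to\mu(A\cup N)=\mu(A)$ along this subsequence, and hence along the whole sequence. □

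**Theorem 3.2 (Lusin's theorem and its converse)** *Let $\mu$ be a fuzzy measure on the Borel sets of a Borel subset $T$ of a Polish space. The following are equivalent.*

(1) *$\mu$ satisfies $(E_0)$.*

(2) *For every Borel map $f$ from $T$ to a separable metric space and every $\epsilon>0$, there is a compact $K\subset T$ such that $f|_K$ is continuous and $\mu(T\setminus K)<\epsilon$.*

(3) *Statement (2) holds for real-valued $f$.*

*If $\mu$ is continuous from below, they hold if and only if $\mu$ is controlled by a Maharam submeasure.*

**Proof.** Assume (1). Take $Z$ and $\varphi$ from Theorem 2.1, and write $\varphi^{-1}=(h_1,h_2,\dots)$. Applying $(E_0)$ to $B_{m,k}=\{h_m>k\}$, we get integers $k_m$ such that $K=\bigcap_m\{h_m\le k_m\}$ satisfies $\mu(T\setminus K)<\epsilon$. The set $\{z\in Z:z_m\le k_m\text{ for all }m\}$ is compact, and $\varphi$ maps it homeomorphically onto $K$. So $K$ is compact and $f|_K$ is continuous. This proves (2), which contains (3).

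Assume (3), and let $B_{m,k}\downarrow\emptyset$ for each $m$. The map $f=(\chi_{B_{m,k}})_{m,k}$ takes values in $\{0,1\}^{\mathbb N\times\mathbb N}$, which embeds topologically in $\mathbb R$. Choose $K$ for $f$ and $\epsilon$. For each $m$, the sets $B_{m,k}\cap K$ are compact and decrease to $\emptyset$, so one of them, say $B_{m,k_m}\cap K$, is empty. Then $\bigcup_mB_{m,k_m}\subset T\setminus K$, which proves (1).

The last assertion is Theorem 3.1(3). □

## 4 Approximation in the Sugeno integral norm by regular fuzzy neural networks

From now on $T$ is a Borel subset of $\mathbb R^n$, $\mu$ is a fuzzy measure on its Borel sets, and $\sigma:\mathbb R\to\mathbb R$ is bounded, continuous and nonconstant.

Let $\mathcal F_0(\mathbb R)$ be the set of bounded fuzzy numbers. The cuts $\tilde A_\alpha$, $0\le\alpha\le1$, of such a number are nonempty compact intervals, $\tilde A_0$ being its support. Real numbers are regarded as fuzzy numbers with one-point cuts. With $d_H$ the Hausdorff metric, put

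$$d(\tilde A,\tilde B)=\sup_{0\le\alpha\le1}d_H(\tilde A_\alpha,\tilde B_\alpha),\qquad|\tilde A|=d(\tilde A,0).$$

Sums, products and $\sigma$ act on fuzzy numbers by the extension principle, that is, cut by cut. For real $s,t$ we have

$$d\Big(\sum_i\tilde A_i,\sum_i\tilde B_i\Big)\le\sum_id(\tilde A_i,\tilde B_i),\quad d(\tilde C\tilde A,\tilde C\tilde B)\le|\tilde C|\,d(\tilde A,\tilde B),\quad d(s\tilde A,t\tilde A)\le|s-t|\,|\tilde A|. \tag{4.1}$$

Also $(s+t)\tilde A=s\tilde A+t\tilde A$ when $s,t\ge0$.

Following [11, 14], let $\mathcal H[\sigma]$ be the class of four-layer RFNNs

$$\tilde H(x)=\sum_{i=1}^m\tilde W_i\cdot\Big(\sum_{j=1}^p\tilde V_{ij}\cdot\sigma\big(\langle\tilde U_j,x\rangle+\tilde\Theta_j\big)\Big),$$

where $\tilde W_i,\tilde V_{ij},\tilde\Theta_j\in\mathcal F_0(\mathbb R)$ and $\tilde U_j\in\mathcal F_0(\mathbb R)^n$. The subclass in which all parameters except the $\tilde W_i$ are real is $\mathcal H_0[\sigma]$. Every $\tilde H\in\mathcal H[\sigma]$ is bounded, since $\sigma$ is. It is continuous, by (4.1) and the uniform continuity of $\sigma$ on bounded sets.

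The next result is essentially that of Liu [14]. We include its short proof.

**Proposition 4.1** *If $K\subset\mathbb R^n$ is compact, $\tilde F:K\to\mathcal F_0(\mathbb R)$ is continuous and $\epsilon>0$, there is $\tilde H\in\mathcal H_0[\sigma]$ with $d(\tilde F,\tilde H)<\epsilon$ on $K$.*

**Proof.** Choose a continuous partition of unity $\phi_1,\dots,\phi_m$ on $K$ and values $\tilde W_i$ of $\tilde F$ such that $d(\tilde F(x),\tilde W_i)<\epsilon/2$ whenever $\phi_i(x)>0$. Since $\tilde F(x)=\sum_i\phi_i(x)\tilde F(x)$, (4.1) gives $d(\tilde F,\sum_i\phi_i\tilde W_i)<\epsilon/2$ on $K$.

By Theorem 2.2 there are real networks $v_i$ with $\sum_i|\phi_i-v_i|\,|\tilde W_i|<\epsilon/2$ on $K$. Pooling their hidden units, with zero coefficients where needed, shows that $\tilde H=\sum_iv_i\tilde W_i$ belongs to $\mathcal H_0[\sigma]$. Another application of (4.1) completes the proof. □

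We call a fuzzy-valued function ***measurable*** if it is Borel for $d$ and has separable range. The space $(\mathcal F_0(\mathbb R),d)$ itself is not separable: the fuzzy numbers with cuts $[0,1]$ for $\alpha\le t$ and $\{0\}$ for $\alpha>t$, where $0<t\le1$, are at mutual distance $1$. On Borel subsets of $\mathbb R^n$ the requirement on the range is in fact automatic [5], but we shall not need this.

**Definition 4.1** Let $\tilde F$ be a measurable fuzzy-valued function on $T\setminus N$, where $N$ is null, and let $\tilde H\in\mathcal H[\sigma]$. Put

$$\Delta_S(\tilde F,\tilde H)=(S)\int_Te\,d\mu,\qquad e(x)=\begin{cases}d(\tilde F(x),\tilde H(x)),&x\in T\setminus N,\\ \infty,&x\in N.\end{cases}$$

A class of networks is a ***pan-approximator*** if, for every such $N$ and $\tilde F$, the infimum of $\Delta_S(\tilde F,\tilde H)$ over the class is $0$.

For $N=\emptyset$, $\Delta_S$ is the norm of [11]. In general, the value $\infty$ makes the error bound valid however $\tilde F$ is completed on $N$. If $\mu$ is null-additive, the values of $e$ on $N$ do not affect the integral, and the definition is equivalent to the one with everywhere defined functions.

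We can now state the main result on approximation.

**Theorem 4.1** *Let $\mu$ be continuous from below. The following are equivalent.*

(1) *$\mu$ is strongly order continuous.*

(2) *For every null set $N$, the fuzzy measure $\mu_N(A)=\mu(A\cup N)$ is controlled by a Maharam submeasure.*

(3) *(Egoroff) If real measurable functions $f_k$ converge a.e. to a real measurable function $f$, then for every $\epsilon>0$ they converge uniformly outside a set $A$ with $\mu(A)<\epsilon$.*

(4) *(Lusin) If $f:T\to[-\infty,\infty]$ is Borel and finite a.e., then for every $\epsilon>0$ there is a compact $K\subset T$ with $\mu(T\setminus K)<\epsilon$ such that $f|_K$ is finite and continuous.*

(5) *$\mathcal H_0[\sigma]$ is a pan-approximator.*

(6) *$\mathcal H[\sigma]$ is a pan-approximator.*

*The equivalence of (1), (2) and (3) holds on every measurable space.*

**Proof.** Assume (1), and let $N$ be null. Then $\mu_N$ is a fuzzy measure continuous from below. If $A_k\downarrow A$ and $\mu_N(A)=0$, the sets $A_k\cup N$ decrease to the null set $A\cup N$, so $\mu_N(A_k)\to0$. Thus $\mu_N$ is strongly order continuous, and Theorem 3.1(2) gives (2).

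Assume (2). Every $\mu_N$ then satisfies $(E_0)$. If $f_k\to f$ outside a null set $N$, apply $(E_0)$ for $\mu_N$ to

$$B_{m,k}=\Big\{x\notin N:\ \sup_{j\ge k}|f_j(x)-f(x)|>\frac1m\Big\}.$$

The set $A=N\cup\bigcup_mB_{m,k_m}$ has the properties required in (3).

Next let $g$ be a Borel map from $T\setminus N$ to a separable metric space. Apply Theorem 3.2 to the restriction of $\mu_N$ to $T\setminus N$. We obtain a compact $K\subset T\setminus N$ such that $g|_K$ is continuous and

$$\mu(T\setminus K)=\mu_N\big((T\setminus N)\setminus K\big)<\epsilon .$$

For real $g$ this is (4). For $g=\tilde F$, Proposition 4.1 gives $\tilde H\in\mathcal H_0[\sigma]$ with $\{e\ge\epsilon\}\subset T\setminus K$. By (2.1), $\Delta_S(\tilde F,\tilde H)\le\epsilon$. This proves (5), and hence (6).

It remains to derive (1) from each of (3), (4) and (6). Let $A_k\downarrow N$ with $N$ null, and let $0<\epsilon<1$. The function $f=\sum_k\chi_{A_k}$ is finite outside $N$, and $f\ge k$ on $A_k$.

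Under (3), the functions $\chi_{A_k}$ tend to $0$ uniformly outside a set $A$ with $\mu(A)<\epsilon$. Hence $A_k\subset A$ for large $k$.

Under (4), $f$ is bounded on a compact set $K$ with $\mu(T\setminus K)<\epsilon$. Hence $A_k\subset T\setminus K$ for large $k$.

Under (6), regard $f|_{T\setminus N}$ as a fuzzy-valued function $\tilde F$, and choose $\tilde H$ with $\Delta_S(\tilde F,\tilde H)<\epsilon$. For $k\ge1+\sup_x|\tilde H(x)|$ we have $e\ge1$ on $A_k$, so $1\wedge\mu(A_k)<\epsilon$.

In each case $\mu(A_k)<\epsilon$ for large $k$, which proves (1). The implications among (1), (2) and (3) used no topology on $T$. □

In particular, the theorem of [11] holds for every finite continuous fuzzy measure. The other half of continuity also yields approximation on its own, by an argument that does not use Lusin's theorem.

**Proposition 4.2** *If $\mu$ is continuous from above, then $\mathcal H_0[\sigma]$ is a pan-approximator.*

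**Proof.** Let $\tilde F$ and $N$ be as in Definition 4.1, and let $\tilde F_0$ extend $\tilde F$ by $0$ on $N$. Fix $\epsilon>0$. Let $\mathcal K$ be the class of measurable $\tilde G:T\to\mathcal F_0(\mathbb R)$ for which the set

$$S(\tilde G)=N\cup\{d(\tilde F_0,\tilde G)\ge\epsilon\}$$

has measure at least $\epsilon$. Then $\tilde F_0\notin\mathcal K$. If $\tilde G_k\to\tilde G$ pointwise, then $\limsup_kS(\tilde G_k)\subset S(\tilde G)$. By continuity from above, $\mathcal K$ is closed under pointwise limits of sequences.

Suppose that $\mathcal H_0[\sigma]\subset\mathcal K$, and fix $\tilde W_1,\dots,\tilde W_m$. Theorem 2.2 on increasing balls, with (4.1), shows that $\sum_iv_i\tilde W_i\in\mathcal K$ for all continuous $v_i:\mathbb R^n\to\mathbb R$. The real Borel functions form the smallest class containing the continuous ones and closed under pointwise limits [8, 11.6]. Applying this to one $v_i$ at a time, we find that $\mathcal K$ contains all fuzzy-valued simple functions. Having separable range, $\tilde F_0$ is a pointwise limit of simple functions, so $\tilde F_0\in\mathcal K$, a contradiction.

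Hence some $\tilde H\in\mathcal H_0[\sigma]$ lies outside $\mathcal K$, and $\Delta_S(\tilde F,\tilde H)\le\epsilon$ by (2.1). □

We finish by showing that the hypotheses of Theorem 4.1 are needed.

**Example 4.1** Let $T=[0,1]$. Enumerate the nonempty open subintervals of $(0,1)$ with rational endpoints as $U_1,U_2,\dots$, and choose distinct points $q_j\in U_j$. Put $f(q_j)=j$, and $f=0$ elsewhere.

Let $\mu_1(A)=1$ if there is $k$ such that $q_k\in A$ and $A\cap U_j$ is nonmeager for every $j<k$. Otherwise let $\mu_1(A)=0$. Also put

$$\mu_2(A)=\sum_{j\ge1}2^{-j}\big(\chi_A(q_j)+c_j(A)\big),$$

where $c_j(A)=1$ if $U_j\setminus A$ is meager, and $c_j(A)=0$ otherwise. Both are finite fuzzy measures.

We first make an observation:

$(*)$ If $A_m\downarrow A$, $\mu_1(A_m)=1$ for all $m$, and $A$ contains no $q_j$, then $A$ is comeager.

Indeed, the indices $k$ witnessing $\mu_1(A_m)=1$ tend to infinity. Since the sets decrease, every $A_m$ is nonmeager in every $U_j$. By the Baire property every $A_m$ is comeager, and so is $A$.

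(a) *$\mu_1$ is continuous from below and order continuous, but $\Delta_S(f,\tilde H)\ge\frac12$ for all $\tilde H\in\mathcal H[\sigma]$.*

For a given $k$, the definition of $\mu_1$ imposes finitely many conditions. If an increasing union satisfies them, so does one of its terms. This gives continuity from below, and $(*)$ gives order continuity.

The function $g(x)=|\tilde H(x)|$ is continuous and bounded, and $d(f,\tilde H)\ge|f-g|$. The set $E=\{|f-g|\ge\frac12\}$ therefore contains some $q_k$; take the least such $k$. For $j<k$ we have $g(q_j)>\frac12$, so $E$ contains all but countably many points of a neighbourhood of $q_j$. Hence $\mu_1(E)=1$, and $\Delta_S(f,\tilde H)\ge\frac12$.

(b) *$\mu_1+\mu_2$ is null-additive and strongly order continuous, but the same lower bound holds.*

Its null sets are the meager Borel sets containing no $q_j$, and adjoining such a set changes neither summand. The fuzzy measure $\mu_2$ is continuous from above, term by term. Strong order continuity follows from this and $(*)$. The lower bound follows from (a).

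(c) *For $\mu_2$, the class $\mathcal H_0[\sigma]$ is a pan-approximator, but Lusin's theorem fails.*

The first assertion is Proposition 4.2. If $K$ is compact and $\mu_2(T\setminus K)<\frac12$, then $c_1(T\setminus K)=0$. So $K$ is nonmeager and contains an interval. As $f$ is unbounded on every interval, $f|_K$ is not continuous.

By (a), strong order continuity cannot be replaced by order continuity in Theorem 4.1. By (b) and (c), without continuity from below, (1) does not imply (6) and (5) does not imply (4).
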